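# On the $P_2'$-property in the dynamic semidefinite linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $P_2'$-property was introduced as a sufficient condition for the solvability of semidefinite linear complementarity problems. We ask what it means when the datum $Q$ is a continuous path. We show that a linear transformation has the $P_2'$-property if and only if the dynamic problem is solvable for all paths, for it and for all nearby transformations. For matrices of order $n\ge2$, every path has exactly one solution if and only if the transformation is self-adjoint and strongly monotone. For nondegenerate Brownian paths, the $P_2'$-property alone gives weak existence and uniqueness in law. The conditions are made explicit for the Lyapunov, multiplicative and Stein transformations.

*AMS classification:* 90C33, 60J60

*Keywords:* Semidefinite linear complementarity problem; $P_2'$-property; Skorokhod problem; reflected Brownian motion

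## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and let $L:S^n\to S^n$ be linear. The problem $SDLCP(L,Q)$ asks for $X\succeq0$ with $Y=Q+L(X)\succeq0$ and $\langle X,Y\rangle=0$. Chandrashekaran, Parthasarathy and Vetrivel [3] say that $L$ has the *$P_2'$-property* if
$$X\succeq0,\quad XL(X)X\preceq0\quad\Longrightarrow\quad X=0 .$$
They modelled it on strict semimonotonicity of matrices, and compared it with the $P_2$-property for

(i) the Lyapunov transformation $L_A(X)=AX+XA^T$;

(ii) the multiplicative transformation $M_A(X)=AXA^T$;

(iii) the Stein transformation $S_A(X)=X-AXA^T$.

The property is sufficient, but not necessary, for $SDLCP(L,Q)$ to be solvable for all $Q$. In this article we ask whether it is the right condition for the following time-dependent problem, and what must be added to it to obtain uniqueness.

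**Definition 1.1.** An *input* is a continuous path $Q:[0,\infty)\to S^n$ with $Q(0)\succeq0$. A *solution* of the dynamic problem $DCP(L,Q)$ is a continuous path $X$ with $X(0)=0$ which is increasing, meaning $X(s)\preceq X(t)$ for $s\le t$, and satisfies
$$Y(t):=Q(t)+L(X(t))\succeq0,\qquad \int_0^\infty\langle Y,dX\rangle=0 .$$

This is the Skorokhod problem in the semidefinite cone $S^n_+$, with oblique reflection prescribed by $L$. If $X_0$ solves $SDLCP(L,Q_0)$, then $tX_0$ solves $DCP(L,tQ_0)$.

Theorem 3.2 identifies the $P_2'$-property with solvability for all inputs that persists under perturbation of $L$. Theorem 4.3 shows that, for $n\ge2$, uniqueness for all inputs forces $L$ to be self-adjoint. Theorem 5.1 shows that for nondegenerate Brownian inputs the $P_2'$-property nevertheless determines the law of the solution. Earlier work is discussed in Section 2.1.

### 1.1. Preliminaries

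We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm, $L^T$ for the adjoint, and $\operatorname{osc}(f;J)$ for the diameter of $f(J)$. We call $L$ *strongly monotone* if $\langle L(X),X\rangle>0$ for $X\ne0$. A square matrix $A$ is *positive definite* if $A+A^T\succ0$.

For a subspace $E\subseteq\mathbb R^n$ with orthogonal projection $P_E$, put $Y_E=P_EYP_E$ and $S^E=\{Y\in S^n:Y=Y_E\}$. Eigenvalues and definiteness in $S^E$ are understood on $E$. The *principal subtransformation* $L_E:S^E\to S^E$ is $L_E(X)=L(X)_E$.

The following facts are standard.

(i) A continuous increasing path has $dX=N\,d\operatorname{tr}X$, with $N\succeq0$ and $\operatorname{tr}N=1$. On a bounded interval, $\int\langle Y,dX\rangle$ is continuous under uniform convergence of continuous paths $Y$ and continuous increasing paths $X$.

(ii) (S-lemma [14].) Suppose $W$ has a positive eigenvalue and $v^TWv\ge0$ implies $v^TGv\ge0$. Then $G\succeq aW$ for some $a\ge0$.

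(iii) (Krein–Rutman [9, Theorem 19.3].) Let $\Sigma$ be compact. Let $\Pi$ be a compact operator on $C(\Sigma)$ taking nonzero nonnegative functions to strictly positive ones. Then its spectral radius is a positive, algebraically simple eigenvalue with a strictly positive eigenfunction, and the rest of the spectrum lies in a smaller disc.

**Theorem 1.1** [3]. *If $L$ has the $P_2'$-property, then $SDLCP(L,Q)$ is solvable for every $Q\in S^n$. The transformation $L_A$ has this property exactly when $A$ is positive definite, and $M_A$ has it exactly when $A$ or $-A$ is positive definite.*

## 2. The $P_2'$-property

### 2.1. The dynamic problem on other cones

A matrix is strictly semimonotone exactly when it is completely-$S$ (Cottle [7]). On the orthant, this condition characterizes solvability of the dynamic problem, by work of Bernard and El Kharroubi [2] and of Mandelbaum and Van der Heyden (see [1]). Uniqueness holds for nonsingular $M$-matrices (Harrison and Reiman [10]) but fails for some $P$-matrices (Mandelbaum [13]). Bass and Burdzy [1] completed the case of the quadrant.

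On general convex cones, symmetry together with positive definiteness gives uniqueness, by reduction to normal reflection [18]. For sufficiently regular inputs, positive definiteness alone gives existence but not uniqueness [15]. Stewart [16] studied which matrices give uniqueness, and in the plane he found nonsymmetric ones that work for every cone. By Theorem 4.3, the single cone $S^n_+$, $n\ge2$, admits none.

For Brownian inputs, uniqueness in law is due to Taylor and Williams [19] on the orthant and to Dai and Williams [8] on polyhedra. Kang and Williams [11] prove an oscillation inequality and existence in piecewise smooth domains. Uniqueness results for curved domains cover smooth cones [12], isolated singular points [5], planar domains [6] and certain piecewise smooth cones [4]. The circular cone $S^2_+$ belongs to this setting. For $n\ge3$ the cone $S^n_+$ does not, since its tangent cones are nonpolyhedral along whole manifolds of singular points.

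### 2.2. Principal subtransformations

We need the following elementary counterpart of Cottle's theorem. Put
$$\kappa(L)=\min\{\lambda_{\max}(L_E(X)):E\ne0,\ X\in S^E_+,\ \operatorname{tr}X=1\}.$$
By compactness, the minimum exists and is continuous in $L$.

**Theorem 2.1.** *The following are equivalent.*

(i) *$L$ has the $P_2'$-property.*

(ii) *$\kappa(L)>0$.*

(iii) *For every $E\ne0$ there is $Z\in S^E_+$ with $L_E(Z)\succ0$.*

(iv) *$L^T$ has the $P_2'$-property.*

**Proof.** For $X\in S^E_+$, the inequality $L_E(X)\preceq0$ implies $XL(X)X\preceq0$. The converse holds when $E$ is the range of $X$. Thus (i) $\Leftrightarrow$ (ii).

Assume (iii) and suppose (ii) fails. Take $E$ of least dimension carrying a nonzero $X\in S^E_+$ with $L_E(X)\preceq0$. Then $X\succ0$ on $E$. Choose $t>0$ so that $X'=X-tZ$ is positive semidefinite and singular on $E$. Since $L_E(X')\prec0$, we have $X'\ne0$, and its range contradicts the minimality of $E$. So (iii) $\Rightarrow$ (ii).

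Under (ii), the compact convex set $\{L_E(X):X\in S^E_+,\ \operatorname{tr}X=1\}$ misses $-S^E_+$. Separation gives $W\in S^E_+$ with $L_E^T(W)\succ0$. Thus $L^T$ satisfies (iii), and (iv) follows. The same argument applied to $L^T$ gives (iv) $\Rightarrow$ (iii). $\square$

In particular, the $P_2'$-property is open and is inherited by every $L_E$.

## 3. Existence of solutions

As on the orthant [2], existence rests on an oscillation inequality. Here the faces vary continuously, so a solution need not stay complementary to any fixed face. We therefore allow an error in complementarity, which makes an induction on $n$ possible.

**Lemma 3.1.** *Suppose $\kappa(L)\ge\kappa>0$ and $\|L(X)\|\le\Lambda\|X\|_1$ for all $X$. There is $C=C(n,\kappa,\Lambda)$ with the following property. If $Q$ and $X$ are continuous on $[a,b]$, $X$ is increasing, and $Y=Q+L(X)\succeq0$, then*
$$\operatorname{tr}(X(b)-X(a))\le C\Big[\operatorname{osc}(Q;[a,b])+\Big(\int_a^b\langle Y,dX\rangle\Big)^{1/2}\Big].$$

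**Proof.** We use induction on $n$, the case $n=0$ being trivial. By homogeneity, assume that the left side is $1$. It suffices to derive a contradiction when the bracket is at most $\delta^2$, for a small $\delta=\delta(n,\kappa,\Lambda)$. The implied constants below depend only on $n,\kappa,\Lambda$.

We have $\|Y(b)-Y(a)\|\ge\kappa-\delta^2\ge\kappa/2$. So at one endpoint the value $Y_*$ of $Y$ has a unit eigenvector $e$ with eigenvalue at least $\kappa/4$. Put $E=e^\perp$, $\tau=\operatorname{tr}X$ and $dX=N\,d\tau$. Let $J$ be a subinterval containing that endpoint on which $\tau$ increases by $\delta$.

On $J$ we have $\|Y-Y_*\|=O(\delta)$. Hence
$$\frac\kappa4\int_Je^TNe\,d\tau\le\int_J\langle Y_*,N\rangle\,d\tau=O(\delta^2).$$
Thus $\operatorname{tr}X_E$ increases by $\delta-O(\delta^2)$ on $J$. Since $\|Ne\|^2\le e^TNe$, the Cauchy–Schwarz inequality also gives
$$\int_J\|Ne\|\,d\tau=O(\delta^{3/2}).$$

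Now $Y_E=Q'+L_E(X_E)\succeq0$, where $Q'=(Q+L(X-X_E))_E$. From $\|N-N_E\|_1\le2\|Ne\|$ we get $\operatorname{osc}(Q';J)=O(\delta^{3/2})$. As $P_EY_*e=0$, we also have on $J$
$$\langle Y_E,N_E\rangle=\langle Y,N\rangle-2(P_EYe)^T(P_ENe)-(e^TYe)(e^TNe)\le\langle Y,N\rangle+O(\delta)\|Ne\| .$$
Therefore $\int_J\langle Y_E,dX_E\rangle=O(\delta^{5/2})$. The induction hypothesis for $L_E$ yields $\delta-O(\delta^2)\le O(\delta^{5/4})$, which is false for small $\delta$. $\square$

Consequently, under the $P_2'$-property every solution satisfies
$$\operatorname{tr}(X(t)-X(s))+\operatorname{osc}(Y;[s,t])\le C\operatorname{osc}(Q;[s,t]),\qquad s\le t,\tag{1}$$
with $C$ depending only on $L$.

**Theorem 3.2.** *The following are equivalent.*

(i) *$L$ has the $P_2'$-property.*

(ii) *$DCP(L,Q)$ is solvable for every input, and all solutions satisfy (1) with a common constant.*

(iii) *$DCP(L,Q)$ has a Lipschitz solution for every affine input.*

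(iv) *$DCP(L',Q)$ is solvable for every input and every $L'$ in some neighbourhood of $L$.*

**Proof.** (i) $\Rightarrow$ (ii). Fix $j$, and put $q_i=Q((i+1)/j)-Q(i/j)$ and $Y_0=Q(0)$. Using Theorem 1.1, choose successively a solution $\Delta_i$ of $SDLCP(L,Y_i+q_i)$, and set
$$Y_{i+1}=Y_i+q_i+L(\Delta_i).$$
If $E$ is the range of $\Delta_i$, then $(Y_{i+1})_E=0$, so $L_E(\Delta_i)\preceq-(q_i)_E$. Hence $\kappa(L)\operatorname{tr}\Delta_i\le\|q_i\|$. On a fixed bounded time interval we thus have $\|Y_{i+1}-Y_i\|\le\eta_j$, where $\eta_j=C\max_i\|q_i\|\to0$.

Let $Q^j,X^j,Y^j$ interpolate linearly the values $Q(i/j)$, $\sum_{l<i}\Delta_l$ and $Y_i$. Since $\langle Y_{i+1},\Delta_i\rangle=0$,
$$\int_s^t\langle Y^j,dX^j\rangle\le\eta_j\operatorname{tr}(X^j(t)-X^j(s)).$$
Lemma 3.1 and the arithmetic–geometric mean inequality give
$$\operatorname{tr}(X^j(t)-X^j(s))\le C'\big(\operatorname{osc}(Q^j;[s,t])+\eta_j\big).\tag{2}$$
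So the $X^j$ are equicontinuous on bounded intervals, and any limit point is a solution.

The implication (ii) $\Rightarrow$ (iii) is immediate, and (i) $\Rightarrow$ (iv) follows by openness.

For the converses, fix $E\ne0$ and take $Q(t)=I-P_E-tI$. Let $X$ solve $DCP(L',Q)$ for some $L'$. Then $L'(X(t))_E\succeq tP_E$, so $X(t)\ne0$ for $t>0$. Moreover,
$$\langle I-P_E,X(t)\rangle=-\int_0^t\langle Y-Y(0),dX\rangle=o(\operatorname{tr}X(t))\qquad(t\downarrow0).$$
Hence a limit point $Z$ of $X(t)/\operatorname{tr}X(t)$ lies in $S^E_+$, has trace one, and satisfies $L'_E(Z)\succeq0$.

Under (iii), take $L'=L$. Then $\operatorname{tr}X(t)=O(t)$ gives $L_E(Z)\succ0$. Under (iv), take $L'(X)=L(X)-\varepsilon\operatorname{tr}(X)I$. Then $L_E(Z)\succeq\varepsilon P_E$. In both cases Theorem 2.1 gives (i). $\square$

On the orthant, the neighbourhood in (iv) can be omitted. Here it cannot.

**Example 3.1.** Let $A=\begin{pmatrix}0&-1\\1&3\end{pmatrix}$, the matrix of [3, Example 2.1]. Then $L_A$ lacks the $P_2'$-property, but $DCP(L_A,Q)$ is solvable for every input.

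To see this, let $X_j$ solve $DCP(L_{A+I/j},Q)$. It suffices to show that the $X_j$ are equicontinuous on each $[0,T]$. Suppose not, and pass to a subsequence. If $\operatorname{tr}X_j(T)\to\infty$, divide all paths by this number. Otherwise, restrict to intervals of length tending to zero on which $\operatorname{tr}X_j$ increases by a fixed amount. In either case, use the increase of the trace as time and pass to the limit.

We obtain, on some interval, a solution for $L_A$ with constant input and $\operatorname{tr}X(t)=t$. For almost every $t$, the function $s\mapsto\langle Y(s),X'(t)\rangle$ attains its minimum $0$ at $s=t$. Hence
$$0=\langle L_A(X'),X'\rangle=6\|X'e_2\|^2 .$$
So $X'=e_1e_1^T$ and $Ye_1\equiv0$. This contradicts $Y'e_1=L_A(e_1e_1^T)e_1=e_2$.

## 4. Uniqueness of solutions

The difference $D=X_1-X_2$ of two solutions with the same input satisfies
$$\langle L(D),dD\rangle=-\langle Y_1,dX_2\rangle-\langle Y_2,dX_1\rangle\le0.\tag{3}$$
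Following Mandelbaum's idea on the quadrant (see [1,13]), we look for a self-similar path $D$ that leaves the origin. We obtain one from any failure of symmetry, by a small loop of the kind used in the Carathéodory–Chow theorem.

**Lemma 4.1.** *If $W\in S^n$ is indefinite and $\langle W,H\rangle<0$, then $H$ is a finite sum of symmetric rank-one matrices $H_i$ with $\langle W,H_i\rangle<0$.*

**Proof.** Let $\mathcal K$ be the convex cone generated by these rank-one matrices, and suppose $\langle G,\cdot\rangle\le0$ on $\mathcal K$. Then $v^TWv>0$ implies $v^TGv\ge0$, and $v^TWv<0$ implies $v^TGv\le0$. Since $W$ is indefinite, both conclusions extend by continuity to $v^TWv=0$.

The S-lemma gives $aW\preceq G\preceq bW$ with $a,b\ge0$. Indefiniteness forces $a=b$, so $G=aW$. Thus the closure of $\mathcal K$ is the half-space $\langle W,\cdot\rangle\le0$. A convex set contains the interior of its closure. $\square$

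Call a segment from $D$ to $D+H$ *admissible* if $\langle L(D+sH),H\rangle<0$ for $0\le s\le1$.

**Lemma 4.2.** *Let $n\ge2$, and let $L$ be invertible and not self-adjoint. There are $D_0\ne0$, $\rho>1$ and a polygonal path from $D_0$ to $\rho D_0$ whose sides are admissible and have increments of rank one.*

**Proof.** Positive definite matrices span $S^n$. So there are $H_1\succ0$ and $H_2$ with
$$\omega:=\langle L(H_1),H_2\rangle-\langle L(H_2),H_1\rangle<0 .$$
As $\dim S^n\ge3$, some $W\ne0$ is orthogonal to both $H_1$ and $H_2$. It is indefinite because $H_1\succ0$.

Put $F(t)=H_1\cos t+H_2\sin t$. The mean of $\langle L(F),F'\rangle$ over a period is $\omega/2$. Hence there is a smooth $2\pi$-periodic function $g$ with
$$\langle L(F),F'\rangle+\langle W,W\rangle g'=\omega/2 .$$
Define
$$D(t)=e^{at}\big(L^{-1}(W)+\varepsilon F(t)+\varepsilon^2g(t)W\big),\qquad0\le t\le2\pi .$$
For $a=0$ we have $\langle L(D),D'\rangle=\varepsilon^2\omega/2+O(\varepsilon^3)$. Choose $\varepsilon>0$ small, and then $a>0$ small. Then $\langle L(D),D'\rangle<0$ and $L(D)$ is indefinite throughout, while $D(2\pi)=e^{2\pi a}D(0)$.

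A sufficiently fine inscribed polygon has admissible sides on which $L(D)$ is indefinite. Consider a side with increment $H$. At each of its points, Lemma 4.1 gives a rank-one decomposition $H=\sum R_i$ with $\langle L(D),R_i\rangle<0$. These inequalities persist in a neighbourhood of the point. By compactness, the side can be cut into short pieces with increment $sH$, each of which can be replaced by successive admissible steps $sR_1,sR_2,\dots$. $\square$

**Theorem 4.3.** *For $n\ge2$, the following are equivalent.*

(i) *$L$ is self-adjoint and strongly monotone.*

(ii) *$DCP(L,Q)$ has exactly one solution for every input.*

(iii) *$DCP(L,Q)$ has at most one solution for every $C^\infty$ input with $Q(0)=0$.*

**Proof.** Assume (i). If $X\in S^E_+$ and $L_E(X)\preceq0$, then $\langle L(X),X\rangle\le0$, so $X=0$. Hence solutions exist by Theorem 3.2. By (3) and symmetry, $\langle L(D),D\rangle$ is nonincreasing, so $D\equiv0$. This classical argument proves (ii). Clearly (ii) $\Rightarrow$ (iii).

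Assume (iii). Suppose $L(D)=-\lambda D$ with $D\ne0$ and $\lambda\ge0$. Let $D_\pm$ be the positive and negative parts of $D$. Then $tD_+$ and $tD_-$ are distinct solutions for the input
$$t(\lambda D_--L(D_+))=t(\lambda D_+-L(D_-)).$$
So all real eigenvalues of $L$ are positive, and it remains to prove that $L=L^T$.

If $L\ne L^T$, let $D$ run along the polygon of Lemma 4.2. We construct increments of $X_1,X_2$ and paths $Y_1,Y_2\succeq0$ with
$$dX_1-dX_2=dD,\qquad Y_1-Y_2=L(D),\qquad\langle Y_1,dX_1\rangle=\langle Y_2,dX_2\rangle=0.\tag{4}$$
Write the increment of a side as $\pm c\,vv^T$, with $c>0$ and $\|v\|=1$.

- For the sign $+$, let $X_1$ increase by $c\,vv^T$ while $X_2$ rests. Put $Y_1=M(I-vv^T)$ and $Y_2=Y_1-L(D)$.
- For the sign $-$, let $X_2$ increase by $c\,vv^T$ while $X_1$ rests. Put $Y_2=M(I-vv^T)$ and $Y_1=Y_2+L(D)$.

Admissibility says that $\mp v^TL(D)v>0$ on the closed side. By a Schur complement, $Y_1,Y_2\succeq0$ for large $M$.

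After each side, keep $X_1,X_2$ fixed and move $(Y_1,Y_2)$ linearly to the initial pair of the next side. After the last side, move it to $\rho$ times the very first pair. These moves preserve (4) and positive semidefiniteness.

For each $j\ge1$, run a copy of this cycle, multiplied by $\rho^{-j}$, on $[1/(j+1),1/j]$. Keep all paths constant after time $1$, and put $D=Y_1=Y_2=0$ at time $0$. The copies fit together continuously. Their increments are summable, so they define increasing paths $X_1,X_2$ starting at $0$, with $X_1-X_2=D\not\equiv0$. By (4), both solve the problem with input
$$Q=Y_1-L(X_1)=Y_2-L(X_2).$$

Finally, parametrize the cycle smoothly, with all derivatives vanishing at the junctions. On the $j$th interval the $r$th derivative of $Q$ is $O(j^{2r}\rho^{-j})$. So $Q$ is $C^\infty$, also at $0$, which contradicts (iii). $\square$

## 5. Brownian inputs

Let $B$ be a Brownian motion in $S^n$ with $B(0)=0$, constant drift and nonsingular covariance. A *Brownian solution from $y\succeq0$* is an adapted pair $(X,Y)$ that solves $DCP(L,y+B)$ almost surely, on some filtered probability space for which $B$ is such a Brownian motion. Let $\mathcal C(y)$ be the set of laws of these pairs.

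**Theorem 5.1.** *If $L$ has the $P_2'$-property, then $\mathcal C(y)$ has exactly one element for every $y\succeq0$. Conversely, if Brownian solutions exist from every $y\succeq0$ for all transformations near $L$, then $L$ has the $P_2'$-property.*

The converse follows as in Theorem 3.2. Use the input $I-P_E+B$ and times $t_j\downarrow0$ at which $B(t_j)_E\prec0$. Such times exist almost surely, by Blumenthal's zero–one law.

For the rest of this section $L$ has the $P_2'$-property. To prove existence, choose $\Delta_i$ in the proof of Theorem 3.2 as a Borel function of the data. Then $X^j(t)$ depends only on $B$ up to time $t+1/j$. By (2), the laws of $(X^j,B)$ are tight, and every limit gives a Brownian solution.

For uniqueness, Girsanov's theorem lets us assume zero drift, so that solutions are preserved by Brownian scaling. By (1), they have finite moments on bounded intervals, and $\mathcal C(y)$ is compact and upper semicontinuous in $y$. The defining conditions are pathwise constraints together with the martingale problem for $B=Y-y-L(X)$. So the family $\mathcal C$ is stable under conditioning and concatenation at bounded stopping times, with $X$ restarted at $0$. It also admits Borel selections of optimizers of bounded continuous functionals; see [17, Sections 6.1, 12.1 and 12.2].

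We compare the largest and smallest expected values of a functional, as in Krylov's selection method [17, Chapter 12]. The use of the Krein–Rutman theorem comes from [12,19]. We combine it with the blow-up method of elliptic regularity theory.

### 5.1. Tangent problems

The *$E$-problem* is Definition 1.1 with $X$ required to lie in $S^E$, and with $Q(0)$ and $Y$ required only to lie in
$$K_E=\{Y\in S^n:Y_E\succeq0\}.$$
It is $DCP(L_E,Q_E)$ with the other entries of $Y$ carried along, so existence and (1) hold for it. For $E=\mathbb R^n$ it is the original problem.

**Lemma 5.2.** *Let $A_j\succeq0$ have kernels tending to $E$ and nonzero eigenvalues tending to $\infty$. Let $Q_j\to Q$ locally uniformly, and let $X_j$ solve $DCP(L,A_j+Q_j)$. Then a subsequence of $X_j$ converges locally uniformly to a solution of the $E$-problem with input $Q$.*

**Proof.** By (1), a subsequence converges to some $X$. The numbers
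$$\langle A_j,X_j(t)\rangle=-\int_0^t\langle Q_j+L(X_j),dX_j\rangle$$
are nonnegative and bounded. Hence $X(t)\in S^E$ and $\int_0^t\langle Q+L(X),dX\rangle\le0$. Compressing to $\ker A_j$ and passing to the limit gives $Q+L(X)\in K_E$. So the integral vanishes. $\square$

In particular, let $p\succeq0$ have kernel $E$, let $r_j\to0$ and $z_j\to z$, and take Brownian solutions from $p+r_jz_j$. Along a subsequence, the pairs
$$r_j^{-1}\big(X_j(r_j^2t),\,Y_j(r_j^2t)-p\big)$$
converge in law to a Brownian solution of the $E$-problem from $z$. We call this *blowing up at $p$*. By Skorokhod's representation theorem, the convergence may be taken to be almost sure.

**Lemma 5.3.** *For each $\eta>0$ there is $\varepsilon>0$ with the following property. If $y\succeq0$ and $\|Q(t)-y-tI\|\le\varepsilon$ on $[0,1]$, then every solution of $DCP(L,Q)$ has $\operatorname{tr}X(1)\le\eta$.*

**Proof.** Take counterexamples $y_j$ with $\varepsilon_j\to0$. Along a subsequence, split $y_j$ spectrally into a convergent part and a part $A_j$ as in Lemma 5.2. We obtain a solution of an $E$-problem with input $y'+tI$ and $X(1)\ne0$. By (1), it is Lipschitz.

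So at some $t\in(0,1)$ we have $X'(t)\ne0$ and $\langle Y(t),X'(t)\rangle=0$. For $v$ in the range of $X'(t)$, the nonnegative function $v^TY(\cdot)v$ vanishes at $t$. Hence $v^TL(X'(t))v=-\|v\|^2$, contrary to the $P_2'$-property. $\square$

Write $\mathbb B(y,r)$ for the closed ball in $K_E$.

**Lemma 5.4.** *For each $E$ there are $\gamma\in(0,1)$ and $C$ with the following property. Let $y_0\in K_E$ and $a\ge0$, and let $u$ be bounded and Borel on $\mathbb B(y_0,R)$. Suppose that, whenever $r\le R/8$ and $y\in\mathbb B(y_0,r)$, some Brownian solution of the $E$-problem from $y$ satisfies*
$$|u(y)-\mathbb E\,u(Y(\sigma))|\le ar,\qquad\sigma=r^2\wedge\inf\{t:\|Y(t)-y_0\|=8r\}.$$
*Then, for $r\le R$,*
$$\operatorname{osc}(u;\mathbb B(y_0,r))\le C(r/R)^\gamma\big(\operatorname{osc}(u;\mathbb B(y_0,R))+aR\big).$$

**Proof.** First take $r=1$, and apply Lemma 5.3 to $L_E$ after rescaling. With probability bounded below, $B(t)$ stays so close to $8tI$ on $[0,\frac12]$ that $\|Y(t)-y-8tI\|\le1$ there. Then $Y(\frac12)$ is within $2$ of $y_0+4I$.

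The ball of radius $3$ about $y_0+4I$ lies in the interior of $K_E$, where $Y$ moves as a Brownian motion. By positivity of the killed transition density, the law of $Y(\sigma)$ dominates $q$ times the uniform distribution on $\mathbb B(y_0+4I,1)$. Here $q>0$ does not depend on $y$, $y_0$ or the solution.

Scaling and comparing two starting points gives
$$\operatorname{osc}(u;\mathbb B(y_0,r))\le(1-q)\operatorname{osc}(u;\mathbb B(y_0,8r))+2ar .$$
Iteration proves the lemma. $\square$

### 5.2. A maximum principle

Fix $H\succeq0$, a continuous function $f$ of compact support, and a bounded continuous function $c\ge\lambda>0$. Put
$$\Gamma(t)=\int_0^tc(Y)\,ds+\langle H,X(t)\rangle,\qquad J=\int_0^\infty e^{-\Gamma(t)}f(Y(t))\,dt .$$
Let $u^+(y)$ and $u^-(y)$ be the maximum and minimum of $\mathbb EJ$ over $\mathcal C(y)$. For $u=u^\pm$, an optimal law and a bounded stopping time $\sigma$, we have
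$$\mathbb E[J\mid\mathcal F_\sigma]=\int_0^\sigma e^{-\Gamma}f(Y)\,dt+e^{-\Gamma(\sigma)}u(Y(\sigma)).\tag{5}$$
Otherwise, concatenation with optimal laws at time $\sigma$ would improve the value.

Thus, under an optimal law, $u(Y(\sigma))$ differs from the martingale $\mathbb E[J\mid\mathcal F_\sigma]$ by at most $C(\sigma+\operatorname{tr}X(\sigma))$. By (1), Lemma 5.4 applies to $u$ for $R\le1$, with a fixed $a$. So $u^\pm$ are continuous. By (1) they also vanish at infinity.

Let $G_k=\{y\succeq0:\dim\ker y\le k\}$, which is open in $S^n_+$. Let $(U_k)$ be the statement that, for each $y$, all laws in $\mathcal C(y)$ agree up to the exit time from $G_k$.

**Lemma 5.5.** *Let $2\le k\le n$. Assume $(U_{k-1})$, and assume the uniqueness in Theorem 5.1 for all orders less than $n$. Then $w=u^+-u^-$ does not attain a positive global maximum in $G_k$.*

**Proof.** Suppose it does, at $p$, and put $\psi=w(p)-w\ge0$. Let $\sigma$ be a stopping time not exceeding the exit time from $G_{k-1}$. If $\sigma$ is bounded, then (5) and $(U_{k-1})$ give
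$$w(y)=\mathbb E\big[e^{-\Gamma(\sigma)}w(Y(\sigma))\big].$$
Since $w\ge0$ and $\Gamma(\sigma)\ge\lambda\sigma$, it follows that
$$\psi>0\ \text{ on }G_{k-1},\qquad\psi(y)\ge\mathbb E[\psi(Y(\sigma));\,\sigma<\infty].\tag{6}$$
Fatou's lemma extends the last inequality to unbounded $\sigma$. In particular, $E=\ker p$ has dimension $k$. We shall obtain incompatible lower and upper bounds for $\psi$ near $p$.

*Step 1: two exponents.* Let $Z$ denote the $Y$-component of a Brownian solution for $L_E$ and $B_E$. Its law up to hitting $0$ is determined by its starting point. This follows from the hypothesis on smaller orders if $k<n$, and from $(U_{n-1})$ if $k=n$.

By Theorem 2.1 and a small perturbation, there is $W\succ0$ in $S^E$ with $L_E^T(W)\succ0$. Put $\ell(z)=\langle W,z\rangle$ for $z\in S^n$. Let $\Sigma$ be the compact set $\{z\in S^E_+:\ell(z)=1\}$, and let $\tau_a$ be the first time at which $\ell(Z)=a$. The process
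$$\ell(Z(t))=\ell(Z(0))+\langle W,B(t)\rangle+\langle L_E^T(W),X(t)\rangle\tag{7}$$
is a real Brownian motion plus a nondecreasing process. So it reaches each level above $\ell(Z(0))$, and exceeds that level immediately afterwards. Also, $\mathbb E_z(\tau_0\wedge\tau_2)$ is bounded for $z\in\Sigma$.

For $g\in C(\Sigma)$, define
$$\Pi g(z)=\mathbb E_z[g(Z(\tau_2)/2);\ \tau_2<\tau_0].$$
By conditioning and uniqueness, the right side satisfies the hypothesis of Lemma 5.4 for $L_E$, with $a=0$, on small balls centred on $\Sigma$. Hence $\Pi$ is a compact operator on $C(\Sigma)$.

By Lemma 5.3, with positive probability $Z$ moves from $z$ to near $z+\varepsilon P_E$, and then through the interior to near any prescribed positive definite point of $2\Sigma$. So $\Pi g>0$ for nonzero $g\ge0$. The Krein–Rutman theorem gives $h>0$ with $\Pi h=\mu h$, where $\mu\le1$ is the spectral radius.

Stopping (7) at $\tau_0\wedge\tau_2$ gives
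$$2\,\Pi1(z)=1+\mathbb E_z\langle L_E^T(W),X(\tau_0\wedge\tau_2)\rangle\ge1 .$$
Since $k\ge2$, the set $\Sigma$ contains matrices that are singular on $E$. At such a matrix the inequality is strict, because $z+B_E$ leaves the cone immediately. Therefore $2\,\Pi(\Pi1)>\Pi1$ on all of $\Sigma$, and so $\mu>\frac12$.

We can thus choose $0<\alpha<\beta<1$ such that $2^{-\alpha}<\mu$ and the rest of the spectrum of $\Pi$ lies in $|\zeta|<2^{-\beta}$.

*Step 2: a lower bound.* By (1) and the bound on $\mathbb E(\tau_0\wedge\tau_2)$, we can fix $M>\max_\Sigma\|z\|$ with the following property. Every Brownian solution $\bar Y$ of the $E$-problem, started at a point $z$ with $\ell(z)=1$, satisfies
$$\mathbb E\Big[h(Z(\tau_2)/2);\ \tau_2<\tau_0,\ \sup_{t\le\tau_2}\|\bar Y(t)-z\|<M\Big]>2^{-\alpha}h(z_E),\tag{8}$$
where $Z=\bar Y_E$. Put $r_j=2^{-j}$ and
$$\Omega_j=\{y\succeq0:\ell(y)=r_j,\ \|y-p\|\le Mr_j\}.$$
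This compact set contains $p+r_j\Sigma$.

Suppose $y\succeq0$, $\|y-p\|=O(r_j)$, and $\ell(y)/r_j$ is bounded away from zero. The Schur complement of the block of $y$ on $E^\perp$ is $y_E+O(r_j^2)$, which is nonzero for large $j$. Hence $y\in G_{k-1}$. In particular, $\Omega_j\subset G_{k-1}$ for large $j$.

Start from $y\in\Omega_j$, and let $\sigma$ be the first time at which $Y$ leaves $G_{k-1}$ or $\ell(Y)=r_{j-1}$. We claim that, for all large $j$ and all such $y$,
$$\mathbb E\big[h(Y(\sigma)_E/r_{j-1});\ \sigma<\infty,\ Y(\sigma)\in\Omega_{j-1}\big]\ge2^{-\alpha}h(y_E/r_j).\tag{9}$$
If not, blow up a sequence of counterexamples at $p$. On the event in (8), the preceding paragraph shows that the approximating paths eventually stay in $G_{k-1}$ until $\ell(Y)=r_{j-1}$. Their rescaled hitting points converge to $\bar Y(\tau_2)$, whose norm is less than $2M$. So eventually $Y(\sigma)\in\Omega_{j-1}$, and Fatou's lemma contradicts (8).

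Let $m_j=\min_{\Omega_j}\psi(y)/h(y_E/r_j)$. By (6) and (9), we have $m_j>0$ and $m_j\ge2^{-\alpha}m_{j-1}$ for large $j$. Thus, for some $c_0>0$,
$$\psi\ge c_0r_j^\alpha\quad\text{on }\Omega_j,\text{ for all large }j.\tag{10}$$

*Step 3: blowing up the value functions.* Let $u=u^\pm$ and
$$\varphi(r)=\max\{|u(y)-u(p)|:y\succeq0,\ \|y-p\|\le r\}.$$
We claim that $\varphi(r)=O(r^\beta)$. Since $\beta>\alpha$, this contradicts (10) and proves the lemma.

Suppose the claim is false. Choose $s_j\ge1/j$ at which $r^{-\beta}\varphi(r)$ is at least half its supremum over $r\ge1/j$. Then $s_j\to0$ and $s_j/\varphi(s_j)\to0$. The functions
$$U_j(z)=\frac{u(p+s_jz)-u(p)}{\varphi(s_j)}$$
satisfy $|U_j(z)|\le2\max(1,\|z\|)^\beta$ and $\max_{\|z\|\le1}|U_j|=1$. Their domains lie in $K_E$ and exhaust its interior. By Lemma 5.4, they are uniformly Hölder continuous on bounded sets.

Along a subsequence there is therefore a continuous $U$ on $K_E$ such that $U_j(z_j)\to U(z)$ whenever $z_j\to z$ within the domains. It satisfies
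$$U(0)=0,\qquad U\not\equiv0,\qquad|U(z)|\le2\max(1,\|z\|)^\beta .$$

Now blow up optimal laws from $p+s_jz_j$. After rescaling, the error term following (5) has expectation $O(s_j/\varphi(s_j))$ on bounded time intervals. Estimate (1) gives uniform integrability. So $U$ is *harmonic*, in the following sense: from each $z\in K_E$ there is a Brownian solution $\bar Y$ of the $E$-problem for which $U(\bar Y)$ is a martingale.

*Step 4: $U(z)$ depends only on $z_E$.* We may assume $k<n$. First we show that the $E$-problem is unique in law. Write $B=T(B_E)+B'$, where $T$ is linear and $B'$ is a Brownian motion independent of $B_E$. The law of $(X,Z)$ is unique by hypothesis, and $(X,Z)$ determines $B_E$.

Change the measure by a density proportional to $\exp\sum_i\langle C_i,B'(t_i)\rangle$, with finitely many deterministic $C_i$ and $t_i$. Then $B_E$ remains a Brownian motion for the filtration, so the law of $(X,Z)$ is unchanged. Hence $(X,Z)$ is independent of $B'$. This determines the law of $(X,\bar Y)$.

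If $b_E=0$, translation of $\bar Y$ by $b$ preserves solutions of the $E$-problem. By uniqueness in law, the difference operator $V\mapsto V(\cdot+b)-V$ therefore preserves harmonicity. By Lemma 5.4 with $a=0$, it turns a growth bound $O(R^\theta)$ on $\mathbb B(0,R)$, as $R\to\infty$, into $O(R^{\theta-\gamma})$.

After finitely many differences the exponent is negative, and the function vanishes. So $i\mapsto U(z+ib)$ is a polynomial on $\mathbb Z$. It has sublinear growth and is thus constant.

*Step 5: $U$ vanishes.* Define $g_i\in C(\Sigma)$ by $g_i(z)=U(2^iz)$ for $i\ge0$. Optional stopping, scaling and $U(0)=0$ give $g_i=\Pi g_{i+1}$. Hence $g_i=\Pi^mg_{i+m}$, where $\|g_{i+m}\|_\infty=O(2^{m\beta})$. By the choice of $\beta$, the component of $g_i$ in the spectral complement of $h$ is zero. So $g_i=c_ih$ for some number $c_i$.

Start from $0$ and stop at $\tau_{2^i}$. This gives
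$$0=U(0)=c_i\,\mathbb E\,h(2^{-i}Z(\tau_{2^i})),$$
so $c_i=0$. Starting from any $z$ and stopping at $\tau_{2^i}$, with $2^i>\ell(z)$, now gives $U(z)=0$. This contradicts $U\not\equiv0$ and proves the claim of Step 3. $\square$

### 5.3. Proof of uniqueness in Theorem 5.1

We use induction on $n$. For fixed $n$ we prove $(U_k)$ by induction on $k$. The required statement is $(U_n)$.

Near a matrix of rank $n-1$, the boundary of $S^n_+$ is a smooth hypersurface. There $dX=vv^T\,d\operatorname{tr}X$, where $v$ is a unit eigenvector for the least eigenvalue of $Y$. The reflection field $L(vv^T)$ is smooth, and it is transversal because $v^TL(vv^T)v>0$.

In coordinates that straighten this field and the boundary, $Y$ solves an Itô equation with smooth coefficients and normal reflection in a half-space. Pathwise uniqueness holds for such equations [18]. It therefore holds up to the exit from $G_1$, and the Yamada–Watanabe argument gives $(U_1)$.

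Let $k\ge2$, and let $F\subset G_k$ be nonempty and compact. Take
$$c=\lambda+m\min(1,\operatorname{dist}(\cdot,F)).$$
By Lemma 5.5, $\sup w$ is at most the supremum of $w$ outside $G_k$, read as $0$ if $k=n$. By (1), a solution starting outside $G_k$ stays a fixed distance from $F$ until $B$ leaves a fixed ball. Hence $u^\pm\to0$ uniformly outside $G_k$ as $m\to\infty$, and so $\sup w\to0$. Consequently
$$\int_0^\infty e^{-\lambda t}\,\mathbb E\big[e^{-\langle H,X(t)\rangle}f(Y(t));\ Y([0,t])\subset F\big]\,dt$$
is the same for all laws in $\mathcal C(y)$.

The expectation is left-continuous in $t$, and $\lambda,H,f$ are arbitrary. By uniqueness of Laplace transforms, the distribution of $(X(t),Y(t))$ on the event $Y([0,t])\subset F$ is determined. Conditioning at successive times determines all finite-dimensional distributions on this event. Letting $F$ exhaust $G_k$ gives $(U_k)$. $\square$

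## 6. The transformations $L_A$, $M_A$ and $S_A$

By Theorem 1.1, the conditions of Theorem 3.2 hold for $L_A$ exactly when $A$ is positive definite, and for $M_A$ exactly when $A$ or $-A$ is.

For the Stein transformation, $(S_A)_E=S_{A_E}$, where $A_E=P_EAP_E$. By Stein's theorem, condition (iii) of Theorem 2.1 says that every $A_E$ has spectral radius less than one. It suffices to test $\dim E\le2$, because each eigenvalue of $A_E$ occurs on a real invariant subspace of dimension at most two.

Uniqueness is much more restrictive.

**Theorem 6.1.** *Let $n\ge2$ and $A\in\mathbb R^{n\times n}$. The dynamic problem has exactly one solution for every input*

(i) *for $L_A$, if and only if $A=A^T\succ0$;*

(ii) *for $M_A$, if and only if $A$ is symmetric and definite;*

(iii) *for $S_A$, if and only if $A^T=\pm A$ and $\|A\|<1$.*

**Proof.** In each case the stated condition makes the transformation self-adjoint and strongly monotone, so Theorem 4.3 applies.

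Conversely, unique solvability implies self-adjointness and the $P_2'$-property. The three adjoints are obtained by replacing $A$ with $A^T$. If $L_A=L_{A^T}$, then the skew matrix $A-A^T$ commutes with every symmetric matrix, so it is zero.

If $M_A=M_{A^T}$ or $S_A=S_{A^T}$, evaluation at $vv^T$ gives $Av=\pm A^Tv$ for each $v$. Since $\mathbb R^n$ is not a union of two proper subspaces, $A^T=\pm A$. The descriptions of the $P_2'$-property above finish the proof, as the spectral radius of a normal matrix equals its norm. $\square$

**Example 6.1.** Let $A=\begin{pmatrix}1&\varepsilon\\0&1\end{pmatrix}$ with $0<\varepsilon<2$. Then $L_A$ is a strongly monotone $Z$-transformation with the $P_2$-property (see [3]), and every static problem has exactly one solution. Yet some $C^\infty$ input has two solutions. So the Harrison–Reiman theorem for $M$-matrices does not extend to $Z$-transformations, even arbitrarily close to a multiple of the identity. The Brownian solution is still unique in law.

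## 7. Concluding remarks

The transformations with the $P_2'$-property form the interior of the class for which the dynamic problem is always solvable. The same property gives weak existence and uniqueness in law for nondegenerate Brownian inputs. For $n\ge2$, unique solvability for every input holds only for self-adjoint, strongly monotone transformations.

Two questions remain open. First, the proof of Theorem 3.2 shows that every always-solvable transformation lies in the closure of the $P_2'$ class, and Example 3.1 shows that some boundary points occur. Which ones do? Second, is the Brownian solution pathwise unique for every strongly monotone $L$?
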